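\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newcommand{\reif}{\mathtt{reif}}

\title{Reifying unit resolution with a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bailleux showed that unit resolution on any \textsc{cnf} formula $\sigma$, under any partial assignment of its variables, can be simulated by unit resolution on one satisfiable formula of polynomial size. We prove this theorem by checking a single identity. Our construction simplifies the known dual rail encoding by treating the empty clause in the same way as the unit clauses, so that conflicts need neither a separate family of clauses nor a separate argument. The simulation is exact at every step. If $\sigma$ has $n$ variables and $m$ clauses of at most $k$ literals, it uses $2n+1$ new variables and at most $2n+(k+1)m$ clauses.
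\end{abstract}

\section{Introduction}

\subsection{Unit resolution}

A clause is a set of literals, and a \textsc{cnf} formula is a set of clauses. Call a clause \emph{short} if it is either the empty clause $\bot$ or a unit clause, which we identify with its literal. A partial assignment is a set of literals, no two of which are opposite.

Unit resolution produces a literal of a clause when the other literals are false, and produces $\bot$ when all of them are false. These are two instances of one rule. Given a set $X$ of short clauses already produced, we say that a clause $C$ \emph{yields} a short clause $D\subseteq C$ from $X$ if
\begin{equation}\label{rule}
\overline{l}\in X\quad\text{for every } l\in C\setminus D.
\end{equation}
One step of unit resolution on a formula $\varphi$, under a given partial assignment $I$, replaces $X$ with
\[
S_\varphi(X)=X\cup I\cup\{D : \text{some clause of $\varphi$ yields $D$ from $X$}\}.
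\]
The \emph{result} $U(\varphi,I)$ is the smallest set left unchanged by $S_\varphi$. It is reached by iterating $S_\varphi$ either from $\emptyset$, so that $I$ acts as additional unit clauses, or from $I$. A solver would halt as soon as $\bot$ appears. As in the earlier simulations, we let the steps continue, which changes nothing up to that point.

\subsection{The failed literal rule}

Let $w$ be a literal whose variable is not assigned by $I$. It \emph{fails} in $\sigma$ under $I$ if $\bot\in U(\sigma\wedge(w),I)$, and the failed literal rule then infers $\overline{w}$. For instance, take
\begin{equation}\label{example}
\sigma=(\overline{a}\vee b)\wedge(\overline{a}\vee\overline{b}\vee c),
\qquad I=\{\overline{c}\}.
\end{equation}
Unit resolution adds nothing to $I$. Once the clause $(a)$ is added, it produces $b$ and falsifies the second clause. The rule therefore infers $\overline{a}$.

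\subsection{Contribution}

Bailleux \cite{B10} associates with $\sigma$ a \emph{reified counterpart}: a satisfiable formula on which unit resolution never meets a conflict, but records the literals and the conflict that it would obtain on $\sigma$. His construction has one layer for each of $n+1$ steps, and $O(n^2+nkm)$ clauses. Detailed proofs appear in \cite{B11,B12}.

The simplest earlier proof that we know uses the \emph{dual rail encoding}, which has no layers. It already appears in Bessiere, Katsirelos, Narodytska and Walsh \cite[proof of Theorem~1]{BKNW}, after a conversion to 3-\textsc{cnf}. Ku\v{c}era and Savick\'y \cite[Definition~4.1 and Lemma~4.2]{KS} state it for clauses of any length. It has one variable per literal and three families of clauses. The first reads the input, the second derives literals, and the third signals a conflict when two opposite literals have been derived. To verify it, one shows that literals are simulated correctly. One then shows, in both directions, that a clause is falsified exactly when two opposite literals are derived. This equivalence can fail if $\sigma$ contains the empty clause, a case which \cite{KS} treats separately.

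Our proof is a simplification of that one. We keep its variables, with the bracket notation of \cite{KS}, and its first two families. We drop the third family and allow the second to conclude $\bot$. The equivalence and its exceptional case are then not needed, and no conversion to 3-\textsc{cnf} is made. The formula becomes a direct transcription of rule~\eqref{rule}, and one identity accounts for the literals, the conflict and the step at which each appears.

\section{Reified unit resolution}

Let $V$ be the set of variables of $\sigma$. For each short clause $D$ on $V$, take a new variable $[D]$, read ``$D$ has been produced''. For a set $X$ of short clauses, write $[X]=\{[D]:D\in X\}$. An implication $p_1\wedge\dots\wedge p_r\rightarrow q$ stands for the clause $(\overline{p_1}\vee\dots\vee\overline{p_r}\vee q)$, which is $(q)$ when $r=0$.

Consider first the clause $(\overline{a}\vee b)$ of \eqref{example}. It can yield $b$, $\overline{a}$ or $\bot$, and we write down the condition for each:
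\[
[a]\rightarrow[b],\qquad
[\,\overline{b}\,]\rightarrow[\,\overline{a}\,],\qquad
[a]\wedge[\,\overline{b}\,]\rightarrow[\bot].
\]
In general, $\reif(\sigma)$ consists of the clauses
\begin{align}
l&\rightarrow[\,l\,]
&&\text{for each literal $l$ on $V$,}\label{injection}\\
\bigwedge_{l\in C\setminus D}[\,\overline{l}\,]&\rightarrow[D]
&&\text{for each $C\in\sigma$ and each short $D\subseteq C$.}\label{deduction}
\end{align}

\begin{theorem}
For every \textsc{cnf} formula $\sigma$, the formula $\psi=\reif(\sigma)$ is satisfiable. Under every partial assignment $I$ of the variables of $\sigma$,
\[
S_\psi^{\,i}(I)=I\cup[\,S_\sigma^{\,i}(\emptyset)\,]\quad\text{for all } i\ge 0,
\qquad\text{and hence}\qquad
U(\psi,I)=I\cup[\,U(\sigma,I)\,].
\]
\end{theorem}

\begin{proof}
The conclusion of every implication in $\psi$ is a new variable, so setting all new variables to \texttt{true} satisfies $\psi$.

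Let $X$ be any set of short clauses on $V$. No conclusion is false in $I\cup[X]$. From this set, an implication can therefore yield only its conclusion, and it does so exactly when its premises belong to the set. For \eqref{injection}, this means that $l\in I$. For \eqref{deduction}, it means that $C$ yields $D$ from $X$. Thus
\[
S_\psi\bigl(I\cup[X]\bigr)=I\cup[\,S_\sigma(X)\,].
\]
Iterate this identity from $X=\emptyset$.
\end{proof}

So unit resolution on $\psi$ never produces the empty clause, never sets a new variable to \texttt{false}, and fixes no variable of $\sigma$ outside $I$. It sets $[D]$ to \texttt{true} if and only if unit resolution on $\sigma$ produces $D$, and it does so at the same step. The variables $v_i^+$ and $v_i^-$ of \cite{B10} correspond to $[v]$ and $[\,\overline{v}\,]$ observed after step $i$, and the conflict variable of \cite{B10} is $[\bot]$.

The simulation of the failed literal rule stated in \cite{B10} follows.

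\begin{corollary}
Let $w$ be a literal on $V$, and let $I$ be a partial assignment of $V$ that leaves the variable of $w$ unassigned. Under $I$, unit resolution on
\[
\rho=\reif(\sigma\wedge(w))\wedge\bigl([\bot]\rightarrow\overline{w}\bigr)
\]
does not produce $\bot$. The set of literals on $V$ in its result is $I\cup\{\overline{w}\}$ if $w$ fails, and $I$ otherwise.
\end{corollary}

\begin{proof}
If $w$ does not fail, the result on $\reif(\sigma\wedge(w))$ contains neither $[\bot]$ nor $w$. The last clause yields nothing from it, so it is also the result on $\rho$. If $w$ fails, then $[\bot]$ is produced, followed by $\overline{w}$. Every extension of $I\cup\{\overline{w}\}$ to $V$ satisfies $\rho$ once the new variables are set to \texttt{true}. Since unit resolution is sound, it produces neither $\bot$ nor any further literal on $V$.
\end{proof}

Finally, suppose that $\sigma$ has $n$ variables and $m$ clauses of at most $k$ literals. A clause $C$ has $|C|+1$ short subclauses. Hence $\reif(\sigma)$ has $2n+1$ new variables, $2n$ binary clauses \eqref{injection}, and at most $(k+1)m$ clauses \eqref{deduction}, each with at most $k+1$ literals. The bound on the number of clauses is smaller than that of \cite{B10} by a factor of order $n$. The dual rail encoding already achieves this saving. Compared with it, we use $m$ clauses concluding $[\bot]$ instead of $n$ ternary ones, so the gain lies in the proof and not in the size.

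\section{Concluding remarks}

A formula can compute a function from partial assignments to $\{\mathtt{yes},\mathtt{no}\}$ in two ways. It can answer \texttt{yes} by producing $\bot$. Alternatively, it can avoid $\bot$ on every input and answer \texttt{yes} by setting an output variable $s$ to \texttt{true}. The theorem turns a formula of the first kind into one of the second kind, with $s=[\bot]$.

For the converse, take a new variable $t$ and add the clauses $(\overline{s}\vee t)$ and $(\overline{s}\vee\overline{t})$. They yield nothing until $s$ is produced, and then they lead to $\bot$. Adding the clause $(\overline{s})$ instead, as in \cite[Theorem~1]{B12}, is not always correct. Under the empty assignment, $(s\vee a)\wedge(s\vee\overline{a})$ does not produce $s$, yet it produces $\bot$ once $(\overline{s})$ is added.

This recovers the last conclusion of \cite{B10}: formulae of the two kinds compute the same functions, with polynomially related sizes.

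\end{document}
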